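# On reachability of moving sets: A receding horizon approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a controlled Markov chain with Borel state space and countable action space that must reach a target before an obstacle. Both sets and the transition laws vary with time in an arbitrary but known way, and an adversary may select among several laws at each step. We assume Doeblin's condition, which holds for every finite chain and requires no mixing. First, we construct an explicit receding horizon feedback with no memory and no clock. For every initial state, initial time and deadline, if some policy meets the deadline with risk at most $\delta$, then the feedback meets it, up to a fixed delay, with risk at most $\epsilon$. Both $\delta>0$ and the delay depend only on $\epsilon$ and the Doeblin constants. With $n$ free states per period there is no delay and $\delta=(\epsilon/3)^{4n}$, whereas $\delta=(4\epsilon)^{n+1}$ is in general impossible for Markovian policies when $\epsilon\le1/4$. Next, for models without an adversary, we obtain one feedback that is $\epsilon$-optimal in infinite horizon for all initial states and all motions of the sets. Finally, for convex families of transition laws, we show that Doeblin's condition is necessary for the deadline guarantee.

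## 1 Introduction

Reach-avoid problems ask for a policy that drives a stochastic system into a target set before it touches an obstacle. In finite horizon they are solved by dynamic programming [1, 18], also when the sets move [17]. In infinite horizon they are studied in [6] under the hypothesis that every policy terminates. Ávila and Junca [3] remove this hypothesis for countable chains with fixed sets, using multi-chain long-run average problems. They propose three further directions: general state spaces, robust models, and moving targets and obstacles. We treat the three together, in discrete time.

When the sets move, the usual controller replans. It looks at the present state and the forecast, computes a plan, applies the first action and discards the rest.

**Definition 1.** A *scenario* is a sequence $\omega=(Q_t,A_t,B_t)_{t\ge0}$ of transition kernels, targets and obstacles. A *feedback law* is a map $F$ that selects the action
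$$U_t=F\big(X_t,(Q_{t+i},A_{t+i},B_{t+i})_{i\ge0}\big).$$

A feedback law does not know when or where it started, what it planned before, or how much risk it has already taken. Our first problem is whether it can nevertheless match a controller that knows all this.

Let $V_t^T(x)$ be the optimal probability of reaching the target by time $T$, before the obstacle, starting from $x$ at time $t$. Let $v_t^T(x)$ be the same probability for a given Markovian policy. In robust models both are worst-case probabilities.

**Definition 2.** A Markovian policy is *$(\delta,\epsilon,r)$-reliable* if, for all $t\le T$ and all $x$,
$$V_t^T(x)\ge1-\delta\quad\Longrightarrow\quad v_t^{T+r}(x)\ge1-\epsilon. \tag{G1}$$

We want $\delta$ and the delay $r$ to be independent of the horizon and of the motion. The difficulty is that probabilistic requirements are not time consistent [7]. A replanning controller may spend its risk allowance again at every step, or keep abandoning its plan for a later one. The standard remedy is to carry the promised probability as an extra state [5], which requires memory. The error bounds for rolling horizons in [2] rely on discounting or ergodicity, and we have neither. Recent work gives time-varying reach-avoid certificates [10], and shows that stationary policies can lose almost everything under a prescribed safety level [11]. We know of no earlier guarantee of the form (G1).

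The second problem concerns the infinite horizon. Writing $V_t=\sup_TV_t^T$ and $v_t=\sup_Tv_t^T$, we ask for one feedback law such that
$$v_t(x)\ge V_t(x)-\epsilon\quad\text{for all scenarios and all }t,x. \tag{G2}$$
This means a uniformly $\epsilon$-optimal stationary policy on the uncountable space of pairs (state, forecast). Ornstein [12] proved that such policies exist on countable spaces. On Borel spaces there are results that hold almost everywhere [13, 16], but the statement for all states is false in general [4]. It is true when all transition laws are dominated by one measure [14]. That hypothesis fails here, because the forecast moves deterministically.

Our contributions are as follows.

1. We give an explicit feedback law satisfying (G1) for robust models that are finite or satisfy Doeblin's condition (Theorem 10). This covers bounded nonlinear systems whose additive noise has a density.
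2. For models of these classes without an adversary, the same construction gives (G2) (Corollary 11). In the finite case it also gives an exactly optimal feedback law whenever optimal policies exist (Corollary 12).
3. With $n$ free states per period, the best $\delta$ is $\epsilon^{\Theta(n)}$ for small $\epsilon$ (Theorems 10 and 13). For convex families of transition laws, Doeblin's condition is necessary and sufficient for (G1) (Theorem 14).

Choosing the horizon by optimization is an idea from variable horizon predictive control [9]. The new ingredient is the price we put on the horizon, a length in Thompson's metric [19] along the sequence of finite horizon value functions. For uncontrolled chains, the principle that a bounded number of states forces structure on arbitrary time-varying kernels appears in Sonin's decomposition-separation theorem [15].

Section 2 introduces the model and two estimates on the value functions. Sections 3 and 4 solve (G1) and (G2). Section 5 contains the converse results, and Section 6 lists what remains open. Two longer proofs are in the appendices.

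## 2 Markov control model and moving sets

### 2.1 Scenarios and value functions

The state space $\mathbb X$ is a standard Borel space. The action space $\mathbb U$ is countable, with a fixed enumeration. The adversary has a set $\mathbb D$ of moves, which is countable, or arbitrary if $\mathbb X$ is countable.

In a scenario, $A_t$ and $B_t$ are disjoint Borel sets, and $C_t=\mathbb X\setminus(A_t\cup B_t)$ is the set of *free* states. At time $t$ the controller chooses $u$. The adversary then chooses $z\in\mathbb D$, knowing $u$ and the history, and the next state is drawn from the Borel kernel $Q_t(\cdot\mid x,u,z)$. This is the rectangular robust model of [8]. We call it *nominal* if $\mathbb D$ has one element. We write $Q_tf(x,u,z)$ for the integral of $f$ against the kernel.

Dynamic programming gives $V_T^T=\mathbf 1_{A_T}$ and, for $t<T$,
$$V_t^T(x)=\mathbf 1_{A_t}(x)+\mathbf 1_{C_t}(x)\sup_u\inf_zQ_tV_{t+1}^T(x,u,z). \tag{1}$$
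For a deterministic Markovian policy, $v_t^T$ satisfies the same recursion with its action in place of the supremum. These functions are Borel and nondecreasing in $T$.

**Assumption 3.** One of the following holds.

- **(F)** There is $n\ge1$ such that $|C_t|\le n$ for all $t$.
- **(D)** There are an integer $m\ge1$, a number $\eta\in[0,1)$ and probability measures $\mu_t$ such that, for all $t$, $x\in C_t$, $u$, $z$ and Borel sets $E$,
$$\mu_t(E)\le1/m\quad\Longrightarrow\quad Q_t(E\mid x,u,z)\le\eta.$$

Condition (D) is Doeblin's condition in its original, weak form. It allows periodicity and several closed classes. Every finite state space satisfies it, with $\mu_t$ uniform, $m=|\mathbb X|+1$ and $\eta=0$. So do the following systems, whatever the sets $A_t$ and $B_t$ are.

**Proposition 4.** Let $X_{t+1}=f_t(X_t,u,z)+\xi_t$ in $\mathbb R^k$, where the $f_t$ are Borel and uniformly bounded and the $\xi_t$ are i.i.d. with density $\psi$. Then for every $\eta\in(0,1)$ condition (D) holds for some $m$.

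*Proof.* Let $|f_t|\le K$. Choose $M$ so that the integral of $\psi$ over $\{|y|>M\}\cup\{\psi>M\}$ is at most $\eta/2$. Let $\mu$ be uniform on the centered ball of radius $K+M$, and let $c$ be the volume of that ball. Then $Q_t(E\mid x,u,z)\le\eta/2+Mc\,\mu(E)$, so any $m\ge2Mc/\eta$ works. ∎

Fix $\epsilon\in(0,1)$. Under (F), put $d=n$ and $j=1$. Under (D), put $d=10m$ and let $j$ be the least positive integer with $\eta^j\le(\epsilon/3)^{41}$. In both cases set
$$a=(\epsilon/3)^{2d},\qquad\delta=a^2. \tag{2}$$

The next notion lets us treat (G1) and (G2) together.

**Definition 5.** A *benchmark* is a sequence of Borel functions $W_t:\mathbb X\to[0,1]$ such that $W_t=1$ on $A_t$ and
$$\ell_t(x,u,z):=W_t(x)-Q_tW_{t+1}(x,u,z)\ge0\qquad\text{for }x\in C_t.$$

The constant $W\equiv1$ is always a benchmark. In a nominal model $W_t=V_t$ is also one, as we see by letting $T\to\infty$ in $Q_tV_{t+1}^T\le V_t^T$ on $C_t$.

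Given a benchmark, define the *shortfall* $e_t^T=W_t-V_t^T$. By backward induction it lies in $[0,1]$. It is nonincreasing in $T$, and outside $C_t$ it does not depend on $T$. For $x\in C_t$ and $T>t$, equation (1) becomes
$$e_t^T(x)=\inf_u\sup_z\big[\ell_t+Q_te_{t+1}^T\big](x,u,z). \tag{3}$$

### 2.2 Separation of deadlines

We now measure how much can be gained, from any state, by extending a deadline. Let $h_t^T=\delta+(1-\delta)e_t^T$, which takes values in $[\delta,1]$. For $T>t$ define
$$\rho_t(T)=\begin{cases}\sup_x h_t^{T-j}(x)/h_t^T(x),&T\ge t+j,\\ 1/\delta,&t<T<t+j.\end{cases}$$
Thus $1\le\rho_t(T)\le1/\delta$. The second case does not occur when $j=1$.

The functions $h_t^T$ satisfy (3) with $(1-\delta)\ell_t$ in place of $\ell_t$. Fix $T$ and $b\ge1$, and put $G_s=h_s^{T-j}-bh_s^T$. Since $\ell_s\ge0$, for $s<T-j$ we obtain
$$G_s\le0\ \text{ outside }C_s,\qquad G_s(x)\le\sup_{u,z}Q_sG_{s+1}(x,u,z)\ \text{ on }C_s. \tag{4}$$

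**Proposition 6.** If $T>t+1$, then $\rho_t(T)\le\rho_{t+1}(T)$.

*Proof.* If $T<t+1+j$, the right side is $1/\delta$. Otherwise take $b=\rho_{t+1}(T)$. Then $G_{t+1}\le0$, so (4) gives $G_t\le0$. ∎

So the separation between deadlines can only grow as they approach. On the other hand, the total separation at any one time is bounded. This is the only place where Assumption 3 is used, and the proof is in Appendix A.

**Proposition 7.** Under Assumption 3, $\prod_{T>t}\rho_t(T)\le\delta^{-jd}$ for every $t$.

## 3 Reach-avoid problem with deadlines

An obvious candidate for (G1) is to plan at each step for the earliest deadline that can be met with risk at most $q$. It fails for every tolerance $q\in(0,1)$.

**Example.** Let $0<\zeta<1-q$. At time $0$ there is a safe route that arrives at time $3$. There is also a shortcut, which arrives at time $1$ with probability $\zeta$ and otherwise leads to a state $y$. From $y$ a safe route arrives at time $4$. A second shortcut from $y$ hits the obstacle with probability $q/(1-\zeta)$ and otherwise arrives at time $2$.

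The two shortcuts together have risk exactly $q$, so the rule takes the first one. At $y$ the remaining risk exceeds $q$, so it takes the safe route. Hence $V_0^3=1$ and $v_0^3=\zeta$, with at most two free states at each time.

We replace the threshold by a price. Let $\kappa=1/(2jd)$ and, for $D>t$, put
$$\varphi_t(D)=\prod_{T=t+1}^{D-1}\rho_t(T)^\kappa.$$
This is nondecreasing in $D$, and Proposition 7 gives
$$1\le\varphi_t(D)\le1/a. \tag{5}$$
Let $a_i=a\big(1+\frac{i}{10(i+1)}\big)$, so that $a=a_0<a_1<\dots<1.1a$. The increments of this sequence allow for infima in (3) that are not attained. The *score* of the deadline $D>t$ is
$$S_t(x,D)=\varphi_t(D)\,\big(a_{D-t}+e_t^D(x)\big).$$

**Definition 8 (the feedback).** At time $t$ and state $x\in C_t$, proceed as follows.

1. Find the least $H>t$ with $\min_{t<D\le H}S_t(x,D)<a\,\varphi_t(H+1)$.
2. Let $D$ be the least minimizer of $S_t(x,\cdot)$ in $\{t+1,\dots,H\}$.
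3. Apply the first action $u$ such that
$$\sup_z\big[\ell_t+Q_te_{t+1}^D\big](x,u,z)\le e_t^D(x)+a_{D-t}-a_{D-t-1}. \tag{6}$$

If there is no such $H$, or if $x\notin C_t$, apply the first action of $\mathbb U$.

An action satisfying (6) exists by (3), and the rule is Borel in $x$. Every deadline after $H$ has score at least $a\varphi_t(H+1)$, so the selected $D$ minimizes the score over all deadlines.

For both benchmarks $W\equiv1$ and $W=V$, the rule uses only the data from time $t$ on, and it uses times only through their differences. It is therefore a feedback law in the sense of Definition 1. It does not use the measures $\mu_t$.

In the rest of this section $v_t^T$ refers to this feedback. The key point is that its single choice of deadline controls the shortfall at all deadlines at once.

**Lemma 9.** For all $t<D\le N$ and all $x$,
$$W_t(x)-v_t^N(x)\le\frac{w_t(D)}a\big(a_{D-t}+e_t^D(x)\big),\qquad w_t(D):=\prod_{T=D}^N\rho_t(T)^{-\kappa}.$$

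*Proof.* Fix $N$ and write $R_t=W_t-v_t^N$. Since $w_t(D)=\varphi_t(D)/\varphi_t(N+1)$, the claim is that $R_t\le Z_t$, where
$$Z_t(x)=\frac{\min_{t<D\le N}S_t(x,D)}{a\,\varphi_t(N+1)}.$$
By (5) and Proposition 6,
$$w_t(D)\ge a,\qquad w_{t+1}(D)\le w_t(D)\quad\text{for }D\ge t+2. \tag{7}$$
Also $R_t\le e_t^t\le1$ for all $t\le N$, because $v_t^N\ge\mathbf 1_{A_t}$.

We use backward induction on $t<N$. If $Z_t(x)\ge1$, there is nothing to prove. If $x\notin C_t$, then $R_t(x)=e_t^D(x)$ for every $D$, and the claim follows from $w_t(D)\ge a$.

Suppose now that $x\in C_t$ and $Z_t(x)<1$. Then step 1 of Definition 8 stops at some $H\le N$, and the selected deadline $D$ attains the minimum in $Z_t(x)$. Put $w=w_t(D)$. On all of $\mathbb X$ we have
$$R_{t+1}\le\frac wa\big(a_{D-t-1}+e_{t+1}^D\big).$$
For $D=t+1$ this follows from $R_{t+1}\le e_{t+1}^{t+1}$ and $w\ge a$, which also covers the initial case $t=N-1$. For $D\ge t+2$ it follows from the induction hypothesis and (7).

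Let $u$ be the selected action. Using $\ell_t\ge0$, $w\ge a$ and (6), we get
$$\begin{aligned}R_t(x)&=\sup_z\big[\ell_t+Q_tR_{t+1}\big](x,u,z)\\&\le\frac wa\Big(a_{D-t-1}+\sup_z\big[\ell_t+Q_te_{t+1}^D\big](x,u,z)\Big)\\&\le\frac wa\big(a_{D-t}+e_t^D(x)\big)=Z_t(x).\qquad∎\end{aligned}$$

We can now prove the main result.

**Theorem 10.** Suppose Assumption 3 holds, and let $W$ be a benchmark. For all $t\le T$ and all $x$, the feedback of Definition 8 satisfies
$$V_t^T(x)\ge W_t(x)-\delta\quad\Longrightarrow\quad v_t^{T+j-1}(x)\ge W_t(x)-\epsilon.$$
In particular, for $W\equiv1$ it is $\big((\epsilon/3)^{4n},\epsilon,0\big)$-reliable under (F), and $\big((\epsilon/3)^{40m},\epsilon,j-1\big)$-reliable under (D).

*Proof.* Let $e_t^T(x)\le\delta$ and $N=T+j-1$. If $e_t^t(x)\le a$, then $W_t(x)-v_t^N(x)\le a\le\epsilon$.

Otherwise let $D$ be the least deadline with $e_t^D(x)\le a$, so that $t<D\le T$. Write $h^s=h_t^s(x)$ for $s\ge t$, and put $h^s=1$ for $s<t$. Then $h^s\ge a$ for $s<D$, and $h^s\le2\delta$ for $s\ge T$. Moreover, $\rho_t(s)\ge h^{s-j}/h^s$ for every $s>t$. Telescoping gives
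$$\prod_{s=D}^N\rho_t(s)\ge\frac{h^{D-j}\cdots h^{D-1}}{h^T\cdots h^{T+j-1}}\ge\Big(\frac a{2\delta}\Big)^j=(2a)^{-j}.$$
Hence $w_t(D)\le(2a)^{1/(2d)}\le\sqrt2\,\epsilon/3$. Since $a_{D-t}+e_t^D(x)\le2.1a$, Lemma 9 yields
$$W_t(x)-v_t^N(x)\le\frac{2.1\sqrt2}{3}\,\epsilon<\epsilon.\qquad∎$$

For the systems of Proposition 4 we can take $\eta=(\epsilon/3)^{41}$, so there is no delay.

The proof also bounds the preview that is needed. If $W\equiv1$, $x\in C_t$ and $V_t^T(x)\ge1-\delta$, then $Z_t(x)<1$, so $H\le T+j-1$. The action at $(t,x)$ is then found by finite horizon dynamic programming, from the forecast up to time $T+j-1$.

## 4 Domain of attraction

In this section the model is nominal. For $p\in(0,1]$, let $\Lambda_{t,p}$ be the set of states from which, at time $t$, some policy reaches the target before the obstacle with probability at least $p$. With constant data, no obstacle and a closed target, this is the $p$-domain of attraction of [3].

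We say that scenarios are *generated by an exosystem* if $(Q_t,A_t,B_t)=(Q^{y_t},A^{y_t},B^{y_t})$ and $y_{t+1}=\Phi(y_t)$. Here $\Phi$ is a Borel map of a standard Borel space $\mathbb Y$, not necessarily invertible, and the data are jointly Borel in $(x,y)$. The shift on a space of forecasts is an example.

**Corollary 11.** Fix $\epsilon$ and the constants in Assumption 3. The feedback law with benchmark $V$ satisfies
$$v_t(x)\ge V_t(x)-\epsilon$$
for all $t$ and $x$, in every nominal scenario with these constants. In particular, it succeeds with probability at least $p-\epsilon$ from every point of every $\Lambda_{t,p}$.

For scenarios generated by an exosystem, it is a deterministic stationary policy on $\mathbb X\times\mathbb Y$. This policy is Borel if $\mathbb X$ is countable, and universally measurable in general.

*Proof.* For each $(t,x)$ we have $V_t^T(x)\ge V_t(x)-\delta$ for some $T$, so Theorem 10 applies.

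The functions $V_t^{t+i}$ and $V_t$ are Borel in $(x,y_t)$. The only operation over a possibly uncountable index set in Definition 8 is the supremum over $x$ defining $\rho_t(t+i)$. This supremum is Borel in $y_t$ when $\mathbb X$ is countable. In general its strict superlevel sets are projections of Borel sets, and hence universally measurable. ∎

In the finite case we also obtain exact optimality at every state. The general Borel result [13] gives it only almost everywhere.

**Corollary 12.** Let $\mathbb X$ be finite. There is a feedback law with $v_t=V_t$ for all $t$, in every nominal scenario that has an optimal policy from each $(t,x)$.

*Proof.* Put $B'_t=\{V_t=0\}$. Call an action *conserving* at $x\in C_t\setminus B'_t$ if $Q_tV_{t+1}(x,u)=V_t(x)$. An optimal policy almost surely uses only conserving actions at such states, so these actions exist. Treat every other action as a copy of the first conserving one, and define
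$$Q'_t(y\mid x,u)=Q_t(y\mid x,u)\,V_{t+1}(y)/V_t(x).$$
On $A_t\cup B'_t$ keep the original kernel.

Along a successful path the factors telescope. Thus success probabilities from $(t,x)$ in the scenario $(Q'_t,A_t,B'_t)$ are the original ones divided by $V_t(x)$. The new scenario therefore has value $1$ outside $B'_t$, and its obstacle is never entered from a free state.

Apply Theorem 10 to the new scenario with $W\equiv1$ and $\epsilon=1/2$. Starting outside $B'_t$, the conditional probability of success stays at least $1/2$ at all times. By Lévy's zero-one law, success is almost sure. In the original scenario this means $v_t(x)=V_t(x)$. Finally, the new data from time $t$ on depend only on the old data from time $t$ on, so the resulting rule is a feedback law. ∎

## 5 Lower bound and necessity of Doeblin's condition

The exponent in Theorem 10 must grow linearly with $n$. This remains true for randomized policies that have a clock, are designed for a single scenario, and are allowed a delay.

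**Theorem 13.** Let $n\ge1$, $r\ge0$ and $0<\epsilon\le1/4$. There is a nominal scenario with two actions, $2n+3$ states and $|C_t|\le n$ for all $t$, in which no randomized Markovian policy is $\big((4\epsilon)^{n+1},\epsilon,r\big)$-reliable.

*Proof.* First let $r=0$, and put $q=4\epsilon$. The states are $x_0,\dots,x_n$ and the absorbing states $c_1,\dots,c_n,\top,\bot$. Write $x_{n+1}=\bot$.

At $x_s$, the action *risk* leads to $\top$ with probability $1-q$ and to $x_{s+1}$ with probability $q$. For $s\ge1$, the action *wait* leads to $c_s$. At $x_0$ both actions act as *risk*. Let
$$A_t=\{\top\}\cup\{c_s:t\ge n+1+s\}.$$
The free states at time $t$ are $x_t$, if $t\le n$, and the $c_s$ with $s<t<n+1+s$. All other states form $B_t$. Thus $|C_t|\le n$.

Suppose a policy is $(q^{n+1},\epsilon,0)$-reliable. Let $p_s$ be its probability of waiting at $x_s$ at time $s$, and put $p_{n+1}=1$.

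From $(s,x_s)$ with $1\le s\le n$, the deadline $n+1+s$ can be met surely by waiting. The policy misses it if it takes the risk, moves to $x_{s+1}$, and then waits or is at $\bot$. Hence
$$(1-p_s)\,q\,p_{s+1}\le\epsilon=q/4.$$
Backward induction gives $p_s\ge1/2$ for $1\le s\le n$.

From $(0,x_0)$, always taking the risk meets the deadline $n+1$ with probability $1-q^{n+1}$. The policy misses this deadline with probability at least $qp_1\ge2\epsilon$, a contradiction.

For general $r$, replace each period by a block of $r+1$ periods with the same sets, and let the state move only between blocks. Use starting times at the ends of blocks and deadlines at their beginnings. A first visit to the target then occurs only at the beginning of a block. A delay of $r$ gains nothing, and the same argument applies. ∎

The next theorem identifies the classes of dynamics for which (G1) can be achieved. A scenario is *over* a set $\mathcal Q$ of probability measures if all its transition laws belong to $\mathcal Q$.

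**Theorem 14.** For a nonempty convex set $\mathcal Q$ of probability measures on $\mathbb X$, the following are equivalent.

- **(a)** There are a probability measure $\mu$, an integer $m\ge1$ and $\eta<1$ such that $\mu(E)\le1/m$ implies $\nu(E)\le\eta$ for all $\nu\in\mathcal Q$.
- **(b)** For every $\epsilon\in(0,1)$ there are $\delta>0$, $r\ge0$ and one feedback law that is $(\delta,\epsilon,r)$-reliable in every robust scenario over $\mathcal Q$.
- **(c)** For some $\epsilon\in(0,1/8)$, $\delta>0$ and $r\ge0$, every nominal two-action scenario over $\mathcal Q$ has a $(\delta,\epsilon,r)$-reliable randomized Markovian policy.

Theorem 10 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate. The remaining implication is proved in Appendix B.

## 6 Future work

Our bounds place the optimal exponent of $\epsilon$ between $n+1$ and $4n$, and we have not determined it exactly. The constants are worst-case and very conservative for large models, so better estimates in Proposition 7 for structured systems would be useful. We do not know whether a feedback law can always avoid the delay under (D). Corollary 11 is proved only for nominal models, because the robust value need not be a benchmark. Continuous time is not treated.

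## References

[1] A. Abate, M. Prandini, J. Lygeros, S. Sastry. Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems. *Automatica* 44 (2008).

[2] J. M. Alden, R. L. Smith. Rolling horizon procedures in nonhomogeneous Markov decision processes. *Oper. Res.* 40 (1992).

[3] D. Ávila, M. Junca. On reachability of Markov chains: A long-run average approach. arXiv:1806.00052.

[4] D. Blackwell, S. Ramakrishnan. Stationary plans need not be uniformly adequate for leavable, Borel gambling problems. *Proc. Amer. Math. Soc.* 102 (1988).

[5] B. Bouchard, R. Elie, N. Touzi. Stochastic target problems with controlled loss. *SIAM J. Control Optim.* 48 (2010).

[6] D. Chatterjee, E. Cinquemani, J. Lygeros. Maximizing the probability of attaining a target prior to extinction. *Nonlinear Anal. Hybrid Syst.* 5 (2011).

[7] M. Haviv. On constrained Markov decision processes. *Oper. Res. Lett.* 19 (1996).

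[8] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.* 30 (2005).

[9] A. Richards, J. P. How. Robust variable horizon model predictive control for vehicle maneuvering. *Int. J. Robust Nonlinear Control* 16 (2006).

[10] R. Mazouz, L. Laurenti, M. Lahijanian. Time-varying reach-avoid control certificates for stochastic systems. arXiv:2603.25816.

[11] S. Omidi, M. Begum, M. Petrik, S. Y. Yoon. Computing optimal non-stationary policies for the probabilistic reach-avoid problems. arXiv:2611.25517.

[12] D. Ornstein. On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.* 20 (1969).

[13] M. Orkin. On stationary policies: the general case. *Ann. Statist.* 2 (1974).

[14] M. Schäl, W. Sudderth. Stationary policies and Markov policies in Borel dynamic programming. *Probab. Theory Related Fields* 74 (1987).

[15] I. M. Sonin. The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. *IMS Collections* 4 (2008).

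[16] W. Sudderth. On the existence of good stationary strategies. *Trans. Amer. Math. Soc.* 135 (1969).

[17] S. Summers, M. Kamgarpour, C. Tomlin, J. Lygeros. Stochastic system controller synthesis for reachability specifications encoded by random sets. *Automatica* 49 (2013).

[18] S. Summers, J. Lygeros. Verification of discrete time stochastic hybrid systems: A stochastic reach-avoid decision problem. *Automatica* 46 (2010).

[19] A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.* 14 (1963).

## Appendix A. Proof of Proposition 7

Let $\lambda=\log(1/\delta)$. The sequence $T\mapsto h_s^T(x)$ is nonincreasing and lies in $[\delta,1]$. Telescoping in each residue class modulo $j$ gives
$$\sum_{T\ge s+j}\log\frac{h_s^{T-j}(x)}{h_s^T(x)}\le j\lambda. \tag{8}$$
The terms are nonnegative and vanish outside $C_s$. Under (F), we bound the supremum defining $\log\rho_t(T)$ by the sum over $x\in C_t$, and the result follows from (8).

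Assume now (D), and put $k=jm$. Then
$$\eta^k\le(\epsilon/3)^{41m}\le\delta/2.$$
Fix $t$ and $T\ge t+2k+j$. For $t\le s<t+2k$ let
$$\beta_s(T)=m\int\log\frac{h_{s+1}^{T-j}}{h_{s+1}^T}\,d\mu_s,\qquad\log b(T)=\frac1k\sum_{s=t}^{t+2k-1}\beta_s(T).$$
By (8), $\sum_T\beta_s(T)\le mj\lambda$. Therefore
$$\sum_{T\ge t+2k+j}\log b(T)\le2mj\lambda. \tag{9}$$

Take $b=b(T)\ge1$ in (4), and put $\Delta_s=\sup_x\max\{G_s(x),0\}$. Then $\Delta_s\le\Delta_{s+1}$ for each of the $2k$ indices $s$.

At least $k$ of these indices satisfy $\beta_s(T)\le\log b$, since $\log b$ is twice the average of the $\beta_s(T)$. For such an $s$, Markov's inequality gives
$$\mu_s\{G_{s+1}>0\}=\mu_s\Big\{\log\frac{h_{s+1}^{T-j}}{h_{s+1}^T}>\log b\Big\}\le\frac1m.$$
If $b=1$, the set is null because $\beta_s(T)=0$. Condition (D) and (4) now give $\Delta_s\le\eta\Delta_{s+1}$ at these indices. Hence
$$\Delta_t\le\eta^k\Delta_{t+2k}\le\frac\delta2\log\rho_{t+2k}(T).$$
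In the last step we used $b\ge1$ and the inequality $y-y'\le\log(y/y')$ for $0<y'\le y\le1$.

Since $h_t^T\ge\delta$, we have $\rho_t(T)\le b+\Delta_t/\delta$. It follows that
$$\log\rho_t(T)\le\log b(T)+\tfrac12\log\rho_{t+2k}(T). \tag{10}$$

Fix $N$ and let $L_t=\sum_{t<T\le N}\log\rho_t(T)$, so that $L_t=0$ for $t\ge N$. There are fewer than $2k+j$ terms with $T<t+2k+j$, and each is at most $\lambda$. For the other terms we use (9) and (10), obtaining
$$L_t\le(2k+j+2mj)\lambda+\tfrac12L_{t+2k}\le5mj\lambda+\tfrac12L_{t+2k}.$$
Backward induction gives $L_t\le10mj\lambda=jd\lambda$. Letting $N\to\infty$ completes the proof. ∎

## Appendix B. Proof of Theorem 14

Suppose that (a) fails, and fix $\epsilon\in(0,1/8)$, $\delta>0$ and $r\ge0$. Choose $n$ with $(8\epsilon)^{n+1}\le\delta/2$. Let $\bar\omega$ be the scenario of Theorem 13 for $n$, $r$ and $2\epsilon$, with states numbered $1,\dots,M$. Bars will denote its data and values.

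The proof of that theorem involves only times up to some $N_0$, including the delay. Put
$$\xi'=\tfrac12\min\{\delta,\epsilon\},\qquad\xi=\xi'/(N_0+1).$$

**Almost disjoint laws.** Take any $\nu_1\in\mathcal Q$ and let $F_1=\mathbb X$. Given $\nu_1,\dots,\nu_{i-1}$, apply the failure of (a) to their average, with $m\ge2M^2/\xi$ and $\eta=1-\xi/2$. We obtain $\nu_i\in\mathcal Q$ and a Borel set $F_i$ such that
$$\nu_i(F_i)>1-\xi/2,\qquad\nu_l(F_i)\le\xi/(2M)\quad\text{for }l<i.$$
The sets $E_i=F_i\setminus\bigcup_{i<l\le M}F_l$ are disjoint and satisfy $\nu_i(E_i)\ge1-\xi$.

**The scenario.** For $x\in E_i$ let
$$Q_t(\cdot\mid x,u)=\sum_l\bar Q_t(l\mid i,u)\,\nu_l,$$
and use the law $\nu_1$ at all other states. These laws belong to $\mathcal Q$ by convexity. Let $A_t$ and $C_t$ be the unions of the $E_i$ over $i\in\bar A_t$ and $i\in\bar C_t$, respectively, and let $B_t$ be the rest. Call this scenario $\omega$.

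**The coupling.** Given a Markovian policy $\pi$ for $\omega$, define
$$\bar\pi_s(u\mid i)=\int\pi_s(u\mid x)\,\nu_i(dx).$$
Starting from a label $Y_t=i$, draw successively
$$X_s\sim\nu_{Y_s},\qquad U_s\sim\pi_s(\cdot\mid X_s),\qquad Y_{s+1}\sim\bar Q_s(\cdot\mid Y_s,U_s).$$
The labels evolve as in $\bar\omega$ under $\bar\pi$. Until the first time that $X_s\notin E_{Y_s}$, the states evolve as in $\omega$ under $\pi$. Such a mismatch occurs by time $N_0$ with probability at most $\xi'$. Hence
$$\bar v_t^N(i)\ge\int v_t^N\,d\nu_i-\xi'\qquad\text{for }t\le N\le N_0.$$
The same coupling, started at $x\in E_i$ and applied to an optimal finite horizon policy for $\bar\omega$, gives
$$V_t^T(x)\ge\bar V_t^T(i)-\xi'\qquad\text{for }t\le T\le N_0.$$

Suppose that $\pi$ is $(\delta,\epsilon,r)$-reliable. Let $T+r\le N_0$ and $\bar V_t^T(i)\ge1-(8\epsilon)^{n+1}$. Then $V_t^T\ge1-\delta$ on $E_i$, and so
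$$\bar v_t^{T+r}(i)\ge(1-\xi)(1-\epsilon)-\xi'\ge1-2\epsilon.$$
The proof of Theorem 13 shows that no Markovian policy $\bar\pi$ satisfies all these inequalities. Thus $\omega$ has no $(\delta,\epsilon,r)$-reliable Markovian policy, and (c) fails. ∎
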